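# The Label Cost of Non-Adaptivity: A Sharp Analysis of Weak Labeling for Events in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal annotations are often collected by asking whether an event is present in segments chosen in advance. Martinsson et al. (2025) model an annotator who detects an event when a segment covers a fraction $\gamma$ of it, and show that fixed-length segments leave a constant accuracy gap to an oracle. We determine how far this can be improved by any non-adaptive strategy, with arbitrary segments and an arbitrary rule for combining the labels. Let $\gamma<1$, let event lengths lie in $[1,R]$, and let events be more than $g$ apart. The least number of labels that guarantees expected accuracy $1-\eta$ on a recording of length $T$ is
$$\frac{T}{\eta}\left(\frac{\gamma}{4(\gamma+g)}\,\ln\min\{R,1/\eta\}+O(1)\right).$$
The lower bound comes from short events that mask long neighbours. It is attained by sliding windows whose lengths grow arithmetically and whose hops are proportional to their lengths. Without a minimum separation, the leading constant is $1/4$ for every $\gamma<1$. We also show that randomization is worth exactly a factor of two in this constant, find the optimal listening time up to constant factors, and show that the formula fails at $\gamma=1$.

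## 1 Introduction

Models that locate events in time are trained and evaluated against annotations, and they benefit when these are temporally precise (Hershey et al., 2021). Marking onsets and offsets is demanding. Many datasets are therefore built from weak labels, which only say whether a class is present in a segment. When this work is crowdsourced, the segments are usually chosen before any answer is known.

Martinsson et al. (2025) analyze the simplest such process, FIX weak labeling, which cuts a recording into equal segments. They derive its accuracy and its best segment length, and compare it with an oracle (ORC) that cuts at the true event boundaries. They describe the remaining gap as inherent to non-adaptive weak labeling.

FIX is only one non-adaptive strategy, however. Segments can overlap and differ in length, and their labels can be combined. Overlapping windows of a single length are already used in practice (Martín-Morató et al., 2021). To our knowledge, the best possible trade-off between accuracy and cost over all such strategies has not been determined.

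In this work we determine it. The gap to ORC can be made arbitrarily small, and the leading cost of doing so comes from an effect that we call *masking*. A segment needs length at least $\gamma d$ to detect an event of length $d$. If it is much longer, a short neighbouring event triggers it at exactly the positions where its label would otherwise change. Each event length is thus served only by a narrow band of segment lengths. The cost of the band for length $d$ is proportional to $1/d$, and the bands add up to a harmonic sum.

Our contributions are:

- The asymptotically optimal error for a single event of known length. At the same label rate, it is at most half the error of FIX.
- A lower bound for all non-adaptive strategies when event lengths are unknown, and a construction that matches it, including the leading constant.
- The corresponding results for deterministic strategies and for listening time, and a much larger lower bound for annotators who must hear the whole event.

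## 2 Problem Setting

We use the annotator of Martinsson et al. (2025) for one event class and enlarge the set of labeling strategies.

### 2.1 The Assumed Recordings

Time is measured in units of the shortest possible event. Fix $g\ge0$ and $1\le R\le T$. A *recording* is a finite set of closed intervals in $[0,T]$, called events. Their lengths lie in $[1,R]$, and any two are more than $g$ apart. We write $E$ both for the recording and for the union of its events, and $|\cdot|$ for Lebesgue measure.

Unless stated otherwise, $0<\gamma<1$ and $0<\eta<1$. Strategies know $\gamma,g,R,T$. Constants denoted $C$, and those hidden in $O,\Omega,\Theta$, depend only on $\gamma$ and $g$. Put
$$J=\gamma+g,\qquad \alpha=\frac J\gamma,\qquad \kappa=\frac1{4\alpha}=\frac{\gamma}{4(\gamma+g)}.$$

### 2.2 The Assumed Annotator Model

**Definition 1.** A query segment $q=[a,b]$ *detects* an event $e$ if $|e\cap q|\ge\gamma|e|$. Its label is *present* if it detects some event, and *absent* otherwise.

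For $e=[s,s+d]$, detection is equivalent to
$$b-a\ge\gamma d,\qquad a\le s+(1-\gamma)d,\qquad b\ge s+\gamma d. \tag{1}$$
Segments may extend beyond $[0,T]$, since trimming them does not change their labels.

### 2.3 Label Accuracy and Cost

**Definition 2.** A *non-adaptive strategy* uses a random seed, independent of the recording, to choose a finite set $Q$ of segments and a rule that turns their labels into a measurable annotation $\hat E\subseteq[0,T]$. Its *label cost* is $B=\mathbb E\,\#Q$, and its *listening time* is $H=\mathbb E\sum_{q\in Q}|q|$.

The mislabeled time is $|E\triangle\hat E|$, and the label accuracy is $1-|E\triangle\hat E|/T$. For FIX, $\hat E$ is the union of the present segments, and this is the accuracy in Theorem 5 of Martinsson et al. (2025).

**Definition 3.** A strategy is *$\eta$-accurate* if $\mathbb E|E\triangle\hat E|\le\eta T$ for every recording. It is *$\eta$-accurate on triples* if $\mathbb E|E\triangle\hat E|\le\eta|E|$ for every recording with three events.

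The second notion concerns only very sparse recordings and gives no credit for long silences. The cost model of Martinsson et al. (2025) is $(1-r)T+rB$ for a weight $r$, so minimizing it means minimizing $B$.

## 3 The Label Accuracy and Cost for a Single Event of Known Length

We begin with the case in which FIX was optimized. Here one sliding window is asymptotically optimal.

**Theorem 1.** Let $T>1$, and let the recording contain one event of length $1$ whose start is uniform on $[0,T-1]$.

(i) Every non-adaptive strategy with $B\ge T/2$ has $\mathbb E|E\triangle\hat E|\ge (T-1)/(4B+2)$.

(ii) For every $w>0$, a sliding window with hop $w$ achieves $\mathbb E|E\triangle\hat E|\le w/4$ with at most $(T+1)/w+3$ labels.

*Proof.* See Appendix A.1. Each segment changes label at most twice as the event moves, and a suitable window length spaces these changes evenly. ∎

For segment length $w\ge\gamma$, Theorem 5 of Martinsson et al. (2025) gives the mislabeled time of FIX as
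$$w-2\gamma+\frac{2\gamma^2}{w}=\frac w2+\frac{(w-2\gamma)^2}{2w}.$$
For $w<\gamma$, FIX misses the event. It therefore always loses at least a factor of two. Table 1 evaluates both expressions at their recommended segment length $d_q^*$.

| $\gamma$ | $w=d_q^*$ | FIX | Optimal |
|---|---|---|---|
| 0.25 | 0.384 | 0.209 | 0.096 |
| 0.50 | 0.809 | 0.427 | 0.202 |
| 0.75 | 1.258 | 0.652 | 0.314 |

*Table 1: Expected mislabeled time at equal label rates, for a long recording.*

## 4 The Label Accuracy and Cost of Non-Adaptive Weak Labeling

We now allow any number of events of unknown lengths. Section 4.1 defines harmonic (HAR) weak labeling, and Section 4.2 states the main results. Sections 4.3–4.5 treat deterministic strategies, listening time and $\gamma=1$.

### 4.1 The HAR Weak Labeling Method

HAR asks two families of segments at the same time. The *probes* give each event's length precisely and its position roughly. The *windows* refine the position and account for the leading cost. Let $c=\gamma(1-\gamma)/(40(1+\alpha))$.

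**Probes.** The *scale* of an event of length $d$ is the number $D\in\{1,2,4,\dots\}$ with $D\le d<2D$. A scale is *small* if $D\le\gamma/(16\eta)$, and *large* otherwise. Set
$$(\tau_D,\varepsilon_D)=\begin{cases}(cD^{2/3},\ c\eta D^{2/3})& D\text{ small},\\ (c\eta D,\ c\eta D)& D\text{ large}.\end{cases}$$
In both cases $\varepsilon_D\le\tau_D\le cD$. For each scale $D\le R$, ask
$$[a,\ a+j\gamma\varepsilon_D],\qquad a\in\tau_D\mathbb Z\cap[0,T],\quad 1\le j\le\lceil 2D/\varepsilon_D\rceil .$$

**Windows.** Let $X=\min\{R,\gamma/(8\eta)\}$. If $X<1$, there are no windows. Otherwise put
$$x_1=1,\qquad x_{k+1}=x_k+\alpha-4\eta x_k/\gamma,$$
stopping at the first $K$ with $x_{K+1}>X$. The steps lie in $[1/2,\alpha]$, so $x_k\ge k/2$ and $K\le2X$. For $k\le K$ define
$$L_k=\gamma(x_{k+1}+\eta x_k),\qquad w_k=2\eta\,(x_k-2cx_k^{2/3}),$$
$$\ell_k=(1-\gamma)x_k,\qquad h_k=(\alpha+3)x_k^{2/3},\qquad S_k=\bigcup_{j\in\mathbb Z}\big[\,2j\ell_k-h_k,\ (2j+1)\ell_k+h_k\big].$$
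Draw $U$ uniformly from $[0,1)$ and ask
$$[a,\ a+L_k],\qquad a\in (U+\mathbb Z)w_k\cap S_k.$$
Windows that miss $[0,T]$ are recorded as absent without being asked.

For large $k$, the set $S_k$ switches the window off about half of the time. The window starts that detect a given event form an interval, and $S_k$ is arranged to cover at least one end of it. One end is enough, because the probes supply the event length.

### 4.2 The Optimal Number of Labels

We first quantify masking, and then state the two bounds on the label cost.

**Theorem 2.** Let $1\le d\le R$, $0<\sigma\le d$ and $P=d+\sigma+3g+3$. Suppose a non-adaptive strategy is $\eta$-accurate, or $\eta$-accurate on triples. Then the expected number $n$ of its segments with length in the band $[\gamma d,\ \gamma d+J+\sigma)$ satisfies
$$n\ \ge\ \frac{T}{4\eta P}-\frac1\eta-\frac{T}{2\sigma}. \tag{2}$$

*Proof.* See Appendix A.2. We shift an event of length $d$ between two fixed events of length $1$, and show that only segments in the band can respond. ∎

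**Theorem 3.** Every non-adaptive strategy that is $\eta$-accurate, or $\eta$-accurate on triples, has
$$B\ \ge\ \frac T\eta\big(\kappa\ln\min\{R,1/\eta\}-C\big).$$

*Proof.* See Appendix A.3. We add (2) over disjoint bands. ∎

**Theorem 4.** The labels of HAR can be decoded so that $\mathbb E|E\triangle\hat E|\le\eta|E|$ for every recording. For every value of $U$, HAR uses at most
$$\frac T\eta\big(\kappa\ln\min\{R,1/\eta\}+C\big)$$
labels.

*Proof.* See Appendix A.4. We take any recording consistent with the probes and correct the positions of its events using the windows. ∎

Together, Theorems 3 and 4 give the optimal label cost under either notion of accuracy, uniformly in $\eta$, $R$ and $T$. Equivalently, with $\lambda=B/T$ labels per unit time, the best guaranteed expected accuracy is
$$1-(\kappa+o(1))\,\frac{\ln\min\{R,\lambda\}}{\lambda}\qquad\text{as }\min\{R,\lambda\}\to\infty .$$
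For $g=0$, the constant is $1/4$ whatever the presence criterion $\gamma<1$. The logarithm also saturates: allowing events longer than $1/\eta$, up to the whole recording, costs only $O(T/\eta)$ further labels.

### 4.3 Deterministic Strategies

The shift $U$ plays the role of the uniform-offset assumption of Martinsson et al. (2025). Without any randomness, the leading constant doubles.

**Theorem 5.** The least label cost of a deterministic $\eta$-accurate non-adaptive strategy is $\frac T\eta\big(2\kappa\ln\min\{R,1/\eta\}+O(1)\big)$.

*Proof.* See Appendix A.5. ∎

### 4.4 Listening Time

The cost $(1-r)T+rB$ charges for hearing the recording once. If each segment is played separately, $H$ matters as well.

**Theorem 6.** For $\eta\le1/C$ and $T\ge C$, the least listening time of an $\eta$-accurate non-adaptive strategy is
$$\Theta\!\left(\frac{T}{\eta^2}\ln(1+\eta R)\right),$$
and HAR attains this order.

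*Proof.* See Appendix A.6. ∎

### 4.5 Annotators Who Need the Whole Event

The probes rely on detecting an event from segments in its interior. This is impossible when $\gamma=1$, and no other design avoids the resulting cost.

**Theorem 7.** If $\gamma=1$ and $R\ge C$, every $\frac1{16}$-accurate non-adaptive strategy has $B=\Omega(RT)$.

*Proof.* See Appendix A.7. ∎

For every fixed $\gamma<1$, the same accuracy needs only $O(T)$ labels, however large $R$ is.

## 5 Related Work

### 5.1 Weak Labeling of Sound Events

The annotator model, FIX, ORC and the cost model are those of Martinsson et al. (2025), the closest earlier work. Martinsson et al. (2024) use the same annotator to evaluate segments chosen adaptively by an acoustic model. Reconstructing temporal annotations from overlapping weak labels is due to Martín-Morató et al. (2021) and Martín-Morató and Mesaros (2023), who study one window length empirically.

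### 5.2 Search with Interval Queries

In interval group testing, a query reports whether an interval contains a marked point. Cicalese, Damaschke and Vaccaro (2005) study strategies with few stages, and Cicalese, Damaschke, Tansini and Werth (2005) improve the bounds using overlaps. Shrivastava et al. (2006) bound the resolution of binary proximity sensors by counting the cells that the sensors create, and Singh et al. (2007) treat several targets on a line. Lau and Scarlett (2026) count query endpoints in lower bounds for one-bit mean estimation. In these models, detection does not depend on an unknown extent of the target.

### 5.3 Contributions of This Work

Counting cells is standard, and Theorem 1 is a direct application of it. Randomly shifted grids are the familiar dither of quantization theory (Gray and Neuhoff, 1998). Scale-dependent grids of intervals are common in multiscale detection (Arias-Castro et al., 2005). What we add is the masking bound, the harmonic design that matches it, and the resulting sharp costs.

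## 6 Discussion

**Implications for practical annotation.** If a strategy uses no segment length in some band, then (2) gives $\eta\ge\sigma/(2P)-2\sigma/T$, regardless of its budget. When event lengths vary widely and events can be close, shrinking the hop of a single window therefore leaves an error floor. So does using a geometric sequence of window lengths. For accuracy to approach $1$, the lengths must be spaced at most about $\gamma+g$ apart.

**Implications for adaptive methods.** The case for adaptivity rests on cost, since non-adaptive labeling has no accuracy ceiling below $1$. ORC needs $2M+1=O(T)$ labels for $M$ events. Theorems 3 and 6 give the costs that an adaptive method must beat to outperform every non-adaptive one.

**Limitations.** Our guarantees are worst-case over recordings, and a known event distribution may allow cheaper designs. The annotator is noiseless, and HAR needs to know $\gamma$. The additive constant in Theorem 4 is large, and we have not optimized it or the running time of the decoder. HAR shows that the lower bound is sharp, but would need tuning for small budgets.

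## 7 Conclusions

We have determined the label cost of non-adaptive weak labeling, including its leading constant. For an event of known length, one well-chosen sliding window at least halves the error of FIX and is asymptotically optimal. For unknown lengths, masking forces a logarithmic overhead, which harmonic windows attain. The sharp constant for noisy annotators remains open.

## A Appendix

Two of the lower bounds use the following observation.

**Lemma 1.** Let $e_z=[z,z+d]$, let $I$ be an interval of length $x$, and let $S$ be measurable. Then
$$\int_I|e_z\triangle S|\,dz\ \ge\ \frac x2\min\{x,2d\}.$$

*Proof.* By the triangle inequality, $|e_z\triangle S|+|e_{z+x/2}\triangle S|\ge|e_z\triangle e_{z+x/2}|=\min\{x,2d\}$. Integrate over the first half of $I$. ∎

### A.1 Proof of Theorem 1

**1. Lower bound.** Fix the seed. By (1), each segment is present for an interval of event starts. Hence $[0,T-1]$ splits into at most $2\#Q+1$ intervals on whose interiors $\hat E$ is constant.

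Put $\bar x=(T-1)/(2B+1)\le1$. By Lemma 1, an interval of length $x$ contributes at least
$$\min\{x^2/2,\,x\}\ge\bar xx-\bar x^2/2$$
to the integrated error. Summing and averaging over the seed gives at least $\bar x(T-1)-(2B+1)\bar x^2/2=\bar x(T-1)/2$. Divide by $T-1$.

**2. Construction.** Let $L\ge\gamma$ be the least number such that $L+1-2\gamma=(j+\frac12)w$ for an integer $j\ge1$. Then $L\le1+3w/2$. With $U$ uniform on $[0,1)$, ask the windows $[a,a+L]$, $a\in(U+\mathbb Z)w$, that meet $[0,T]$. There are at most $(T+L)/w+1\le(T+1)/w+3$ of them.

For the event $[s,s+1]$, put $v=s+1-\gamma$. By (1), the present windows are those with $a\in[v-(j+\frac12)w,\ v]$. Let $a^*$ be the last such start, so that $v-a^*$ is uniform on $[0,w)$. There are $j+1$ present windows if $v-a^*\le w/2$, and $j$ otherwise.

The labels thus locate $v$ in an interval of length $w/2$, whose midpoint has mean absolute error $w/8$. Both event boundaries inherit this error, so the expected mislabeled time is at most $w/4$. ∎

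### A.2 Proof of Theorem 2

We may assume $T>4P$, since otherwise the right side of (2) is negative.

**1. The hard recordings.** A *block* at position $y$ with shift $z\in(0,\sigma)$ consists of a *target* $[y+z,\ y+z+d]$ and two *guards*
$$[y-g-1,\ y-g],\qquad [y+d+\sigma+g,\ y+d+\sigma+g+1].$$
Its *slot* is $[y,\ y+d+\sigma]$.

Let $m=\lfloor T/P\rfloor-1$, so that $T-2P\le mP\le T$. Draw $Y$ uniformly from $[0,P)$ and place blocks at $y_i=g+1+Y+iP$ for $0\le i<m$, with independent uniform shifts $z_i$. Each block spans $P-g-1$, so this is a valid recording.

**2. Only segments in the band respond to a shift.** Consider the block at $y$ and a segment $[a,b]$. If the segment misses the slot or detects a guard, its label does not depend on $z$. Otherwise
$$a>y-J,\qquad b<y+d+\sigma+J. \tag{3}$$
By (1), it detects the target exactly when $b-a\ge\gamma d$ and
$$a-y-(1-\gamma)d\ \le\ z\ \le\ b-y-\gamma d. \tag{4}$$
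If the left threshold in (4) lies in $(0,\sigma)$, then $a>y+(1-\gamma)d$. If the right threshold does, then $b<y+\gamma d+\sigma$. In either case, (3) gives $b-a<\gamma d+J+\sigma$.

So, as $z$ varies, labels change only at thresholds of segments in the band. Let $N(y)$ be the number of these thresholds in $(0,\sigma)$, counted over all segments in the band. The thresholds do not depend on the other shifts.

Each threshold lies in $(0,\sigma)$ for a set of $y$ of measure $\sigma$. For a uniformly random $i$, the position $y_i$ is uniform on an interval of length $mP$. Therefore
$$\bar N:=\mathbb E\,\frac1m\sum_iN(y_i)\ \le\ \frac{2\sigma n}{mP}. \tag{5}$$

**3. The error in a slot.** Condition on the seed, on $Y$, and on all shifts except $z_i$. The thresholds cut $(0,\sigma)$ into at most $N(y_i)+1$ open cells, and $\hat E$ is constant on each.

Apply Lemma 1 on each cell, with $S$ the part of $\hat E$ in slot $i$. Since $\sigma\le d$, the expected mislabeled time in this slot is at least
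$$\frac1\sigma\sum_{\text{cells }I}\frac{|I|^2}2\ \ge\ \frac{\sigma}{2(N(y_i)+1)},$$
by Cauchy–Schwarz. The slots are disjoint, so Jensen's inequality and $\eta$-accuracy give
$$\frac{\sigma}{2(\bar N+1)}\ \le\ \frac{\eta T}{m}. \tag{6}$$
If the strategy is instead $\eta$-accurate on triples, keep only one uniformly chosen block. The same argument bounds the left side of (6) by $\eta(d+2)\le\eta P\le\eta T/m$, so (6) holds again.

**4. Combining the bounds.** By (5) and (6),
$$n\ \ge\ \frac{m^2P}{4\eta T}-\frac{mP}{2\sigma}\ \ge\ \frac{(T-2P)^2}{4\eta TP}-\frac T{2\sigma}\ \ge\ \frac T{4\eta P}-\frac1\eta-\frac T{2\sigma}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $Z=\min\{R,1/\eta\}$ and define
$$d_1=1,\qquad \sigma_k=\sqrt{\eta d_k},\qquad d_{k+1}=d_k+\alpha+\sigma_k/\gamma.$$
Let $k_*$ be the last index with $d_{k_*}\le Z$. All sums below run over $k\le k_*$.

We have $d_k\ge k$, so $k_*\le\min\{T,1/\eta\}$. Also $\sigma_k\le1\le d_k$. The band of Theorem 2 for $(d_k,\sigma_k)$ is $[\gamma d_k,\gamma d_{k+1})$, and these bands are disjoint. Hence
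$$B\ \ge\ \frac T{4\eta}\sum\frac1{d_k+3g+4}-\frac{k_*}\eta-\frac T2\sum\frac1{\sigma_k}.$$
Here $k_*/\eta\le T/\eta$ and $\sum1/\sigma_k\le2\sqrt{k_*/\eta}\le2/\eta$. Replacing $d_k+3g+4$ by $d_k$ changes the first sum by at most $(3g+4)\sum k^{-2}=O(1)$. Finally,
$$\ln Z\le\sum\ln\frac{d_{k+1}}{d_k}\le\alpha\sum\frac1{d_k}+\frac1\gamma\sum\sqrt{\frac\eta{d_k}}\le\alpha\sum\frac1{d_k}+\frac2\gamma .$$
It follows that $B\ge\frac T\eta\big(\frac{\ln Z}{4\alpha}-O(1)\big)$. ∎

### A.4 Proof of Theorem 4

We first show what the probes determine.

**Lemma 2.** Suppose that recordings $E$ and $E'$ give the same labels on all probes. Then their events are in a bijection with the following property. If $e=[s,s+d]$ is paired with $e'=[s',s'+d']$, and $D$ is the scale of either event, then
$$|d-d'|\le\varepsilon_D,\qquad |s-s'|\le3\tau_D.$$

*Proof.* Call $[s,v]$, where $v=s+(1-\gamma)d$, the *core* of the event $[s,s+d]$. Let $\beta(a)$ be the least $b$ such that $[a,b]$ is present in $E$, or $\infty$ if there is none. Number the events from left to right and put $v_0=-\infty$. By (1),
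$$\beta(a)=\max\{a,s_i\}+\gamma d_i\qquad\text{for }v_{i-1}<a\le v_i,$$
and $\beta=\infty$ after the last core. Thus $\beta$ is nondecreasing and is constant on every interval that misses all cores. On the core of event $i$ it equals $a+\gamma d_i$. Define $\beta'$ in the same way for $E'$.

Fix $e=[s,s+d]\in E$ of scale $D$, and write $\tau=\tau_D$ and $\varepsilon=\varepsilon_D$. Let $a_0<\dots<a_u$ be the points of $\tau\mathbb Z$ in its core. Since $(1-\gamma)D\ge3\tau$, we have $u\ge2$.

Let $j=\lceil d/\varepsilon\rceil$. At each $a_i$, probe $j$ is present and probe $j-1$ is absent. Therefore
$$\gamma d\ \text{ and all the numbers }\ \beta'(a_i)-a_i\ \text{ lie in }\ \big((j-1)\gamma\varepsilon,\ j\gamma\varepsilon\big]. \tag{7}$$
In particular, $\beta'(a_{i+1})-\beta'(a_i)>\tau-\gamma\varepsilon>0$. So every cell $[a_i,a_{i+1}]$ meets a core of $E'$.

Suppose that $x\in[a_i,a_{i+1}]$ lies in the core of an event of $E'$ of length $d'$. Then
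$$\gamma d'=\beta'(x)-x\ \ge\ \beta'(a_i)-a_i-\tau\ >\ \gamma d-2\tau\ \ge\ 2\tau.$$
The next core of $E'$ begins more than $\gamma d'>2\tau$ after this one ends. Hence the union of two adjacent cells cannot meet two different cores.

It follows that a single event $e'=[s',s'+d']$ has a core meeting every cell. This core contains $a_1$ and $a_{u-1}$. Thus $\gamma d'=\beta'(a_1)-a_1$, and (7) gives $|d-d'|\le\varepsilon$. Moreover,
$$s'\le a_1\le s+2\tau,\qquad s'\ge a_{u-1}-(1-\gamma)d'\ge v-2\tau-(1-\gamma)(d+\varepsilon)\ge s-3\tau.$$

The endpoints of $e'$ are within $4cd$ of those of $e$. Applying the same argument to $e'$ gives an event of $E$ whose endpoints are within $4c(d+d')<d/2$ of those of $e$. That event contains the midpoint of $e$, so it is $e$. By symmetry, the two maps are mutually inverse, and the bounds hold for both scales. ∎

The decoder chooses a recording $E'$ consistent with the probe labels, using those labels only. In particular, $E'$ does not depend on $U$. For each $e'\in E'$ it outputs an interval $\hat e$, and $\hat E$ is the union of these intervals within $[0,T]$.

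Let $e=[s,s+d]$ be the true event paired with $e'=[s',s'+d']$. Since $|E\triangle\hat E|\le\sum|e\triangle\hat e|$, the accuracy claim follows once we show $\mathbb E|e\triangle\hat e|\le\eta d$.

**1. Large events.** If the scale $D$ of $e'$ is large, output $\hat e=e'$. Lemma 2 gives $|e\triangle e'|\le7c\eta D\le\eta d$.

**2. Choosing a window length.** If the scale is small, then $d'\le X$. Choose $k\le K$ with $x_k\le d'<x_{k+1}$, and put $\delta=|d-d'|$ and $\rho=4c\,d'^{2/3}$. By Lemma 2 and $d'\le(1+\alpha)x_k$,
$$\delta\le c\eta\, d'^{2/3}\le\eta x_k,\qquad \rho\le x_k^{2/3},\qquad 2\rho\le(1-\gamma)d.$$
Consequently $L_k\ge\gamma d$. Since $w_k\le2\eta x_k$, we also have
$$L_k+w_k\ \le\ \gamma x_k+J+(-4+\gamma+2)\eta x_k\ \le\ \gamma(x_k-\eta x_k)+J\ \le\ \gamma d+J. \tag{8}$$
By (1), the window $[a,a+L_k]$ detects $e$ exactly when $a\in[p,v]$, where
$$p=s+\gamma d-L_k,\qquad v=s+(1-\gamma)d.$$
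Note that $v-p\ge(1-\gamma)d\ge2\rho$.

**3. Neither end is masked.** Let $a\in(v,v+w_k]$. The window starting at $a$ misses all earlier events and does not detect $e$. By (8), it ends no later than $s+d+J$. Later events start after $s+d+g$, so it overlaps each of them by less than $\gamma$. Its label is therefore absent.

Now let $a\in[p-w_k,p)$. This window misses all later events and does not detect $e$. By (8), it starts no earlier than $s-J$, so it overlaps each earlier event by less than $\gamma$. Its label is absent as well.

**4. At least one end is observed.** Define $p',v'$ from $e'$ by the same formulas. They are known to the decoder, and Lemma 2 gives $|p-p'|\le\rho$ and $|v-v'|\le\rho$. Also,
$$v'-p'-\ell_k=(1-\gamma)(d'-x_k)+\gamma(x_{k+1}-d')+\gamma\eta x_k\in[0,\alpha+1].$$
One of $p'$ and $p'+\ell_k$ lies in $\bigcup_j[2j\ell_k,(2j+1)\ell_k]$. Since $w_k\le1$, we have $h_k\ge\alpha+1+\rho+w_k$. So $S_k$ contains the closed neighbourhood of radius $\rho+w_k$ around $p'$ or around $v'$. The decoder picks such an end, independently of $U$.

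- *If it picks $v'$,* it scans the lattice $(U+\mathbb Z)w_k$ upward from $v'-\rho\in[p,v]$. By step 3, the first absent window starts at the first lattice point $a^+>v$. Put $\hat v=a^+-w_k/2$ and $\hat s=\hat v-(1-\gamma)d'$.
- *If it picks $p'$,* it scans downward from $p'+\rho\in[p,v]$ and finds the last lattice point $a^-<p$. Put $\hat p=a^-+w_k/2$ and $\hat s=\hat p+L_k-\gamma d'$.

All scanned starts lie in $S_k$. The output is $\hat e=[\hat s,\hat s+d']$.

**5. The error.** Let $\xi$ be $\hat v-v$ or $\hat p-p$, as appropriate. It is uniform on $[-w_k/2,w_k/2]$. Adding the errors at the two boundaries gives
$$|e\triangle\hat e|\le2|\xi|+\delta. \tag{9}$$
The function $x-2cx^{2/3}$ increases on $[1,\infty)$, so
$$w_k/2\ \le\ \eta d'-2c\eta\, d'^{2/3}\ \le\ \eta d'-2\delta\ \le\ \eta d-\delta. \tag{10}$$
Hence $\mathbb E|e\triangle\hat e|\le w_k/2+\delta\le\eta d$.

**6. Counting probes.** Scale $D$ uses at most $6TD/(\tau_D\varepsilon_D)$ probes. This equals
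$$\frac{6T}{c^2\eta D^{1/3}}\quad(D\text{ small}),\qquad \frac{6T}{c^2\eta^2D}\quad(D\text{ large}). \tag{11}$$
Both geometric series sum to $O(T/\eta)$, the second because $D>\gamma/(16\eta)$.

**7. Counting windows.** We may assume $X\ge1$. Since $L_k,h_k=O(x_k)$, at most $T/(2\ell_k)+O(1)$ of the intervals defining $S_k$ meet $[-L_k,T]$. Each contains at most
$$\frac{\ell_k+2h_k+1}{w_k}=\frac{\ell_k}{2\eta x_k}\big(1+O(x_k^{-1/3})\big)$$
lattice points. The number of windows with index $k$ is thus at most
$$\frac{T}{4\eta x_k}+O\!\left(\frac{T}{\eta x_k^{4/3}}\right)+O\!\left(\frac1\eta\right). \tag{12}$$
Since $x_k\ge k/2$ and $K\le2X\le2T$, the last two terms sum to $O(T/\eta)$.

For the first term, use $t\le\ln(1+t)+t^2/2$ for $t\ge0$, together with $4\eta K/\gamma\le1$:
$$\sum_{k\le K}\frac\alpha{x_k}=\sum_{k\le K}\frac{x_{k+1}-x_k}{x_k}+\frac{4\eta K}\gamma\ \le\ \ln x_{K+1}+O(1)\ \le\ \ln X+O(1).$$
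As $X\le\min\{R,1/\eta\}$ and $\kappa=1/(4\alpha)$, the stated label count follows. ∎

### A.5 Proof of Theorem 5

**1. Upper bound.** Run HAR with parameter $\eta/2$ and $U=0$. We still have $|\xi|\le w_k/2$. By (9) and (10), each small event has error at most $w_k+\delta\le\eta d$. Large events are handled as before, and Theorem 4 gives the label count.

**2. Lower bound.** In Appendix A.2, fix $Y$ and choose a longest cell for each shift $z_i$. Its length is $t_i\ge\sigma/(N(y_i)+1)$. All recordings with shifts in these cells have the same labels, as one sees by changing one shift at a time.

Among these recordings are pairs whose symmetric difference is arbitrarily close to $2\sum t_i$. They receive the same annotation, so $\eta T\ge\sum t_i$. Averaging over $Y$ and applying Jensen's inequality gives $\eta T\ge m\sigma/(\bar N+1)$.

This is (6) with $\eta/2$ in place of $\eta$. Hence (2) and the conclusion of Theorem 3 hold with $\eta/2$. Finally, $\ln\min\{R,2/\eta\}=\ln\min\{R,1/\eta\}+O(1)$. ∎

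### A.6 Proof of Theorem 6

**1. Upper bound.** Probes of scale $D$ have length at most $3D$. By (11), the small scales together contribute $O(TX/\eta)$, and each large scale contributes $O(T/\eta^2)$. Large scales exist only if $\eta R>\gamma/16$, and there are then at most $1+\log_2(16\eta R/\gamma)=O(\ln(1+\eta R))$ of them.

By (12) and $x_k\le T$, each of the $K\le2X$ window lengths contributes $O(T/\eta)$. The bound now follows from $X\le\min\{R,1/\eta\}\le\eta^{-1}\log_2(1+\eta R)$.

**2. Lower bound.** Let $G=3g+5$, and assume $\eta\le1/(8G)$ and $T\ge16G$. Put $R'=\min\{R,T/(16G)\}$, so that $R'\ge\max\{1,R/(16G)\}$.

For $1\le d\le R'$, take $\sigma=8G\eta d\le d$. Then $P\le Gd$, and (2) gives $n\ge T/(8G\eta d)$. Each segment in the band has length at least $\gamma d$. So each such band contributes at least $\gamma T/(8G\eta)$ to $H$.

With $\theta=8G\eta/\gamma$, the sequence $d_1=1$, $d_{k+1}=(1+\theta)d_k+\alpha$ gives disjoint bands. Let $k_*\ge1$ be the last index with $d_{k_*}\le R'$. Then
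$$R'<d_{k_*+1}=(1+\alpha/\theta)(1+\theta)^{k_*}-\alpha/\theta.$$
Since $\alpha\ge1$, this implies $(1+\theta)^{k_*+1}>1+\theta R'/\alpha$. Therefore
$$2k_*\ \ge\ \theta^{-1}\ln(1+\theta R'/\alpha)=\Omega\big(\eta^{-1}\ln(1+\eta R)\big).$$
Multiplying by the contribution of one band completes the proof. ∎

### A.7 Proof of Theorem 7

Let $3g+4\le d\le R/8$. Use the blocks of Appendix A.2 with $\sigma=1$ and all shifts equal to $1/2$. Keep every guard, but delete each target independently with probability $1/2$. Here $P\le2d\le T/4$, so $mP\ge T/2$ and $md\ge T/4$.

The label of $[a,b]$ can depend on whether the target at $y$ is kept only if the segment contains that target and neither of its guards. This forces
$$y-J<a\le y+\tfrac12,\qquad b-a\in[d,\ d+2J+1).$$
Let $n$ be the expected number of segments with length in this range. A uniformly chosen block has such a segment with probability at most $(J+1)n/(mP)\le2(J+1)n/T$.

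If a block has no such segment, the annotation does not depend on whether its target is kept. The expected error in its slot is then at least $d/2$. If $n<T/(4(J+1))$, the total expected error would therefore exceed $md/4\ge T/16$. Hence $n\ge T/(4(J+1))$.

For $R\ge C$, there are $\Omega(R)$ admissible values of $d$ with disjoint length ranges. Adding their counts gives $B=\Omega(RT)$. ∎
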